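# A Shorter Nullspace Analysis of the Right-Invariant Fixed-Lag Smoother for Visual Inertial SLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

A camera and an inertial measurement unit (IMU) reveal neither absolute position nor heading, so an estimator built on them should collect no information in these four directions. Huai, Lin, Zhuang, and Shi (2021) showed that a fixed-lag smoother (FLS) with the right invariant error keeps all four in the nullspace of its linearized system after marginalization. In their setting, landmarks are anchored in camera frames, the Jacobians of marginalized factors are frozen, and two component Jacobians of the IMU residual are replaced by $\pm I$. This paper gives a simpler, self-contained proof in the same setting. It writes the inertial kinematics as a matrix product, applies the product rule twice, and ends with $\mathbf g\times\mathbf g=\mathbf 0$. The proof forms no Jacobian matrix and constructs no transformation group. It allows every factor its own linearization point, and so covers any number of marginalization steps at once.

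## Introduction

Vehicles that navigate with a camera and an IMU need to know how uncertain their estimates are. Their measurements leave global translation and rotation about gravity undetermined. An estimator whose linearized model loses one of these directions tends to report a covariance that is too small.

A FLS is exposed to this loss because it marginalizes old variables. Factors attached to those variables are linearized for the last time, while the other factors continue to be relinearized. One variable can then enter the linearized system at several different estimates.

The main theorem of Huai et al. (2021) says that the right invariant error prevents the loss. It assumes anchored landmarks, frozen marginalized Jacobians, and an identity approximation in the IMU Jacobian. Their proof derives a nullspace matrix from a change of world frame and treats biases and landmarks by a separate argument. It then writes out the Jacobians, compares the nullspace equations before and after one marginalization, and extends the comparison to later ones.

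These steps can be bypassed. Navigation errors enter each linearized factor only through a difference that contains no estimate. The four directions make every such difference zero, so linearization points never have to be compared.

Under the same assumptions, this paper provides:

- a three-step proof that the four directions stay in the nullspace, for arbitrary linearization points and sampling intervals;
- from the same proof, the fact that bias and landmark Jacobians play no part in this property;
- short consequences for the information matrix and covariance of the window.

As in the original theorem, "consistency" refers to this nullspace property. No claim is made about the distribution of the actual estimation errors.

After reviewing earlier work, we formulate the smoother and state the theorem. The whole proof is Section A of the supplementary material.

## Related Work

Huang, Mourikis, and Roumeliotis (2010) linked the overconfidence of filters to lost unobservable directions and remedied it with first estimate Jacobians. Dong-Si and Mourikis (2011) carried that remedy over to the FLS. The invariant approach changes the error instead, using the group $SE_2(3)$ and the state-independent error propagation of Barrau and Bonnabel (2017).

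Nullspace proofs for invariant estimators are of two kinds. The first works with explicit Jacobians, and includes the proof of Huai et al. (2021). Lisus, Cohen, and Forbes (2023) distilled that proof into two general requirements on sliding window estimators, which are checked by multiplying the derived Jacobians by a nullspace matrix. Cohen, Korotkine, and Forbes (2026) gave an explicit analysis of filters with anchored landmarks.

The second kind differentiates a symmetry. Brossard, Barrau, and Bonnabel (2019) did this for extended Kalman filters. Their argument can be adapted to the smoother, and it is the closest in spirit to ours and the shortest alternative we know. It introduces a group action, verifies that the model respects it, verifies a compatibility condition between the action and the error, and differentiates the resulting identities. The proof below rests on the same symmetry, which is not new. However, it uses kinematics that are linear in the state matrix. The group action and the compatibility condition are then unnecessary, and the check on the dynamics becomes the product of two constant matrices.

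That form of the kinematics is also borrowed. The separation into a gravity factor on the left and an input factor on the right appears in Brossard et al. (2020). For the linear matrix equation and its Galilean interpretation, see van Goor, Hamel, and Mahony (2023) and Mahony, Kelly, and Weiss (2025). Bouazza, Berkane, and Hamel (2026) express the invariance of the nonlinear visual inertial model by a commutation relation. Our contribution is to apply these tools directly to the rows of the partly frozen system.

## Methodology

This section restates the estimator of Huai et al. (2021) and their theorem. Only their definitions are used.

### Visual Inertial SLAM Formulation

**State Variables.** The state at time $t_i$ is $\mathbf x_i=(X_i,\mathbf b_i)$. Here $\mathbf b_i=(\mathbf b_g,\mathbf b_a)$ holds the IMU biases, and

$$
X_i=\begin{bmatrix}R_i&\mathbf v_i&\mathbf p_i\\ \mathbf 0&1&0\\ \mathbf 0&0&1\end{bmatrix}\in SE_2(3) \tag{1}
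$$

holds orientation, velocity, and position in the world frame. Landmark $l$ has inverse depth coordinates $\mathbf f_l=[\alpha,\beta,1,\rho]^\top$ in the camera frame at an anchor time $t_a$.

**Measurements.** Deleting the fourth row and column of $X_i$ gives the pose $T_i\in SE(3)$. An observation $\mathbf z_{il}$ has the residual

$$
\mathbf r_{il}=\mathbf h\big(T_{BC}^{-1}T_i^{-1}T_aT_{BC}\,\mathbf f_l\big)-\mathbf z_{il}, \tag{2}
$$

where $T_{BC}$ is the known camera extrinsic transform. The projection $\mathbf h$ is continuously differentiable on its open domain. The same deletion turns $X_i^{-1}X_a$ into $T_i^{-1}T_a$, so $\mathbf r_{il}$ is a function of $X_i^{-1}X_a$ and $\mathbf f_l$.

The prediction $\mathbf x_{i|i-1}$ is obtained by integrating

$$
\dot R=R\boldsymbol\omega_\times,\qquad \dot{\mathbf v}=R\mathbf s+\mathbf g,\qquad \dot{\mathbf p}=\mathbf v,\qquad \dot{\mathbf b}=\mathbf 0 \tag{3}
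$$

from $\mathbf x_{i-1}$ over the time $\Delta t=t_i-t_{i-1}$. Here $\mathbf g\ne\mathbf 0$ is the constant gravity vector, and $(\cdot)_\times$ is the cross product matrix. The bias-corrected IMU readings are $\boldsymbol\omega=\boldsymbol\omega_m-\mathbf b_g$ and $\mathbf s=\mathbf a_m-\mathbf b_a$.

### The Linearized System of the FLS

**Factor Linearization.** Let $\delta\mathbf x=\boldsymbol\eta(\mathbf x,\bar{\mathbf x})$ be the error of a state relative to an estimate. The smoother minimizes a weighted sum of squares of the camera residuals (2) and the IMU residuals $\boldsymbol\eta(\mathbf x_i,\mathbf x_{i|i-1})$. Linearization gives a matrix $J$ with one block row per factor and one block column per variable. We write $WJ$ for its weighted version.

A camera row is the derivative of (2) with respect to the errors. An IMU row is the linear map

$$
A_i\,\delta\mathbf x_i+A_{i|i-1}\,\Phi_{i|i-1}\,\delta\mathbf x_{i-1}. \tag{4}
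$$

The transition matrix $\Phi_{i|i-1}$ is the derivative of the prediction in error coordinates. The matrices $A_i$ and $A_{i|i-1}$ are the derivatives of the residual in its two arguments.

*Assumption 1.* In (4), the smoother uses $A_i=I$ and $A_{i|i-1}=-I$.

**Factor Marginalization.** To remove a variable, the smoother permanently linearizes all factors that involve it and takes a Schur complement. As in the original analysis, $J$ retains the rows and columns of everything removed. Section C passes to the Schur complement.

*Assumption 2.* The block row of a marginalized factor keeps the value it had at marginalization.

Thus, at every iteration, each block row of $J$ is evaluated at some estimate of its own variables. Different rows may use different estimates of the same variable.

### Right Invariant Fixed-Lag Smoother

**The Right Invariant Error.** Biases and landmarks have additive errors. The navigation error $\boldsymbol\xi=(\delta\boldsymbol\theta,\delta\mathbf v,\delta\mathbf p)$ is defined by

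$$
X=\exp(\boldsymbol\xi^\wedge)\bar X,\qquad
\boldsymbol\xi^\wedge=\begin{bmatrix}\delta\boldsymbol\theta_\times&\delta\mathbf v&\delta\mathbf p\\ \mathbf 0&0&0\\ \mathbf 0&0&0\end{bmatrix}. \tag{5}
$$

The first variation of $X$ is therefore $\delta X=\boldsymbol\xi^\wedge\bar X$.

**Consistency Property.** Let $N$ be the matrix with four columns whose block is

$$
N_\pi=\begin{bmatrix}\mathbf g&\mathbf 0\\ \mathbf 0&\mathbf 0\\ \mathbf 0&I_3\end{bmatrix} \tag{6}
$$

for every navigation state, and zero for every bias and landmark. It has rank four. Its columns describe rotation about gravity and the three translations.

**Theorem** (Huai et al. 2021). *For the model (1)–(5) under Assumptions 1 and 2,*

$$JN=\mathbf 0$$

*at every iteration, after any number of marginalization steps, and whatever linearization point each factor uses. This remains true if the bias and landmark columns of $J$ are replaced by arbitrary columns.*

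Section A proves the theorem. Section B confirms that it covers the closed-form transition matrix of the original paper. Section C shows that the nullspace has dimension exactly four near any configuration where it does so before marginalization. Section D explains why Assumption 1 cannot simply be dropped.

## Conclusion

With anchored landmarks, frozen marginalized rows, and the identity approximation of the IMU Jacobians, the right invariant FLS retains its four unobservable directions for an elementary reason. Camera rows compare two navigation errors directly, and IMU rows compare them after conjugation by a fixed gravity matrix. A common error that commutes with this matrix is invisible to both.

---

# Supplementary Material

Section A is the complete proof of the theorem. Sections B–D give complements, none of which it uses.

## A. The Four Directions Stay in the Nullspace

**A.1. The prediction is a matrix product.** Set

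$$
G=\begin{bmatrix}\mathbf 0_{3\times3}&\mathbf g&\mathbf 0\\ \mathbf 0&0&-1\\ \mathbf 0&0&0\end{bmatrix},\qquad
U=\begin{bmatrix}\boldsymbol\omega_\times&\mathbf s&\mathbf 0\\ \mathbf 0&0&1\\ \mathbf 0&0&0\end{bmatrix}.
$$

The navigation equations in (3) read $\dot X=GX+XU$. Let $\Upsilon(t)$ solve $\dot\Upsilon=\Upsilon U$ with $\Upsilon(t_{i-1})=I$. Differentiation shows that $e^{(t-t_{i-1})G}X_{i-1}\Upsilon(t)$ is the solution starting at $X_{i-1}$. Hence

$$
X_{i|i-1}=\Gamma X_{i-1}\Upsilon,\qquad \Gamma=e^{\Delta t\,G},\quad \Upsilon=\Upsilon(t_i), \tag{7}
$$

and neither $\Gamma$ nor $\Upsilon$ depends on $X_{i-1}$.

**A.2. Each row sees only a difference.** Since $N$ is zero on biases and landmarks, their columns do not enter $JN$, and we hold these variables fixed. Take any factor, frozen or not, and let bars denote its own linearization point. With $\delta X_j=\boldsymbol\xi_j^\wedge\bar X_j$, the product rule gives

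$$
\delta\big(X_i^{-1}X_a\big)=\bar X_i^{-1}\big(\boldsymbol\xi_a^\wedge-\boldsymbol\xi_i^\wedge\big)\bar X_a, \tag{8}
$$

$$
\delta X_{i|i-1}=\Gamma\,\boldsymbol\xi_{i-1}^\wedge\bar X_{i-1}\Upsilon=\big(\Gamma\boldsymbol\xi_{i-1}^\wedge\Gamma^{-1}\big)\bar X_{i|i-1}. \tag{9}
$$

By (8) and the chain rule, a camera row is a linear function of $\boldsymbol\xi_a^\wedge-\boldsymbol\xi_i^\wedge$. By (9) and Assumption 1, an IMU row has navigation part $\boldsymbol\xi_i^\wedge-\Gamma\boldsymbol\xi_{i-1}^\wedge\Gamma^{-1}$ and bias part zero.

**A.3. Both differences vanish.** A vector in the range of $N$ assigns to every $\boldsymbol\xi_j^\wedge$ the same matrix

$$
K=\begin{bmatrix}\phi\,\mathbf g_\times&\mathbf 0&\mathbf c\\ \mathbf 0&0&0\\ \mathbf 0&0&0\end{bmatrix},\qquad \phi\in\mathbb R,\ \mathbf c\in\mathbb R^3 .
$$

Block multiplication gives $GK=\mathbf 0$, and also $KG=\mathbf 0$ because $\mathbf g\times\mathbf g=\mathbf 0$. So $K$ commutes with $\Gamma$. The two differences are $K-K=\mathbf 0$ and $K-\Gamma K\Gamma^{-1}=\mathbf 0$. Therefore $JN=\mathbf 0$. ∎

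## B. The Closed-Form Transition Matrix Is Covered

Huai et al. (2021) use a closed form of $\Phi_{i|i-1}$ stated for small $\Delta t$. Its navigation columns agree with (9).

Indeed, every $\boldsymbol\xi$ satisfies $G\boldsymbol\xi^\wedge=\mathbf 0$ and $\boldsymbol\xi^\wedge G=(\mathbf 0,\,-\mathbf g\times\delta\boldsymbol\theta,\,-\delta\mathbf v)^\wedge$. Since $G^3=\mathbf 0$,

$$
\Gamma\boldsymbol\xi^\wedge\Gamma^{-1}
=\boldsymbol\xi^\wedge\Big(I-\Delta t\,G+\tfrac12\Delta t^2G^2\Big)
=(\Phi_\pi\boldsymbol\xi)^\wedge,\qquad
\Phi_\pi=\begin{bmatrix}I&\mathbf 0&\mathbf 0\\ \Delta t\,\mathbf g_\times&I&\mathbf 0\\ \tfrac12\Delta t^2\mathbf g_\times&\Delta t\,I&I\end{bmatrix}.
$$

This is their navigation block, which is thus exact for every $\Delta t$. Their approximation affects only the bias columns, and the theorem allows those to be arbitrary.

## C. Consequences for the Window

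Assumptions 1 and 2 are in force throughout this section.

**C.1. Information matrix.** Split the error vector into a marginalized part $\mathbf y$ and a window part $\mathbf u$. A Schur complement minimizes a quadratic form over the eliminated variables, and minimizing in stages equals minimizing jointly. The information matrix $\Lambda_w$ of the window therefore satisfies

$$
\mathbf u^\top\Lambda_w\mathbf u=\min_{\mathbf y}\left\|WJ\begin{bmatrix}\mathbf y\\ \mathbf u\end{bmatrix}\right\|^2 .
$$

Let $N_w$ be the window part of $N$. By the theorem, the minimum is zero when $\mathbf u$ is a column of $N_w$. As $\Lambda_w$ is positive semidefinite, $\Lambda_wN_w=\mathbf 0$.

**C.2. Dimension.** Like the original proof, Section A shows that none of the four directions is lost. Excluding further null directions needs a hypothesis on the data. For example, a landmark seen only in its anchor frame has an undetermined depth.

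Suppose that $J$ has $n$ columns and has nullity four at one choice of linearization points, such as the common estimate before marginalization. Then some minor of order $n-4$ is nonzero. With either the exact or the closed-form transition matrix, this minor is continuous in the linearization points. For all nearby choices, including those that differ between factors, the nullity is thus at most four. By the theorem, the nullspace is then exactly the range of $N$.

**C.3. Covariance.** Add a linear prior on $\delta\mathbf x_0$ with fixed information matrix $\Lambda_0\succeq0$. Suppose that the information matrix $\Lambda$ of all variables is then invertible. Let $N_x$ be $N_\pi$ extended by zero bias rows. The theorem gives

$$
S:=N^\top\Lambda N=N_x^\top\Lambda_0N_x\succ0 .
$$

The matrix $\Lambda^{1/2}NS^{-1}N^\top\Lambda^{1/2}$ is symmetric and idempotent, hence at most $I$. It follows that $\Lambda^{-1}\succeq NS^{-1}N^\top$. The covariance $P_i$ reported for a state in the window is a diagonal block of $\Lambda^{-1}$, so

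$$
P_i\succeq N_x\big(N_x^\top\Lambda_0N_x\big)^{-1}N_x^\top .
$$

In right invariant coordinates, the prior thus sets a floor on heading and position uncertainty that no measurement lowers. This is a smoother counterpart of Proposition 2 of Brossard, Barrau, and Bonnabel (2019).

## D. Exact IMU Jacobians

Huai et al. (2021) observed some inconsistency in simulation when $A_i$ and $A_{i|i-1}$ were computed exactly. Lisus, Cohen, and Forbes (2023) pointed out that the residuals need not be invariant under a change of world frame. The defect follows directly from (7).

The navigation residual is $\mathbf r^\wedge=\log(X_iX_{i|i-1}^{-1})$, with rotation angle below $\pi$. Move each state along $X_j(\tau)=e^{\tau K}\bar X_j$. Since $K$ commutes with $\Gamma$, the prediction is also multiplied on the left by $e^{\tau K}$. Hence $\mathbf r^\wedge(\tau)=e^{\tau K}\bar{\mathbf r}^\wedge e^{-\tau K}$. Writing $\bar{\mathbf r}=(\mathbf r_\theta,\mathbf r_v,\mathbf r_p)$, the derivative at $\tau=0$ is

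$$
K\bar{\mathbf r}^\wedge-\bar{\mathbf r}^\wedge K
=\big(\phi\,\mathbf g\times\mathbf r_\theta,\ \ \phi\,\mathbf g\times\mathbf r_v,\ \ \phi\,\mathbf g\times\mathbf r_p+\mathbf c\times\mathbf r_\theta\big)^\wedge .
$$

This is generally nonzero, so the theorem fails for this residual if Assumption 1 is removed.

Suppose instead that the IMU residual is a differentiable function of $X_{i|i-1}^{-1}X_i$ and the biases. Apply (8) to the pair $X_{i|i-1},X_i$, and then use (9). On navigation errors, the exact row is a linear function of $\boldsymbol\xi_i^\wedge-\Gamma\boldsymbol\xi_{i-1}^\wedge\Gamma^{-1}$. Step A.3 then gives $JN=\mathbf 0$ without Assumption 1. This agrees with the finding of Lisus, Cohen, and Forbes (2023) for preintegrated IMU factors.
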